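# Integrating External Summary Information under Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinking the maximum likelihood estimator toward an estimator constrained by external summary information is known to reduce the asymptotic quadratic risk, at every level of local heterogeneity, when a shrinkage dimension $d$ exceeds 2. We extend $d$, and the guarantee for $d>2$, to every even convex loss with a finite curvature constant. This class contains all norms. With the empirical likelihood estimator as the target, we construct a weight that satisfies an oracle inequality against all fixed weights of at most one half on the target. The remainder is small enough to give strict dominance for each $d>2$, and its coefficient can be made $O(d^{-1/3})$, uniformly over losses, covariance matrices and numbers of parameters. The threshold 2 cannot be lowered, and no scalar weight achieves such an inequality over this class with one half replaced by a larger number.

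*Key words and phrases:* absolute loss, data integration, oracle inequality, population heterogeneity, shrinkage.

## 1. Introduction

Published regression coefficients can sharpen the fit of a more detailed model to new data. They can also bias it, because the two studies seldom sample the same population. It is therefore useful to have estimators that borrow from an external study and still improve on the internal maximum likelihood estimator (MLE) when the populations differ.

James–Stein shrinkage (James and Stein, 1961) supplies such estimators. Building on Hansen (2016), Han, Li and Taylor (in press), hereafter HLT, shrink the MLE toward a constrained MLE. Their Theorem 1 bounds the reduction in asymptotic risk when a ratio $d$ of a trace to a largest eigenvalue exceeds 2. Dempsey and Taylor (2025) treat M-estimation, while Wang and Lin (2026) and Jing et al. (2026) allow several sources. All of these guarantees concern losses that are quadratic, at least in the limit. HLT leave nonsmooth losses, such as absolute loss, as an open problem. The restriction matters: under the maximum absolute error, the James–Stein estimator can be worse than the MLE by an arbitrarily large factor (Section 3.3).

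The closest results for other losses concern a normal mean. Brown (1966) proved inadmissibility of the usual estimator in three or more dimensions for a wide class of losses. He used a sufficiently small perturbation that depends on the loss, and did not compare its gain with that of the best weight. Explicit improvements are known for polynomial losses (Berger, 1978) and concave functions of squared error (Brandwein and Strawderman, 1991), and DasGupta and Sinha (1999) study Stein shrinkage under absolute loss. Mukherjee, Brown and Rusmevichientong (2015) obtain oracle optimality for prediction under a coordinatewise check loss as the dimension grows, assuming that the means are bounded on average.

In this paper we obtain dominance and a comparison with the best fixed weight from a single inequality. The loss must be even and convex with a finite curvature constant. It need not be smooth, separable, or invariant under rotations or permutations. The condition is again $d>2$, for a definition of $d$ that reduces to that of HLT under quadratic loss. For large $d$, the estimator secures half of the gain of the best fixed weight, up to a remainder whose coefficient vanishes. We show that no scalar weight can guarantee a larger fraction.

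We work in the local asymptotic framework of HLT and use their empirical likelihood target. For quadratic loss itself, their bound has better constants than ours.

## 2. The Proposed Shrinkage Estimator

### 2.1 Notation and Setup

The internal data are $n$ independent copies of $(Y,X)$, with conditional density $f(Y\mid X;\beta_0,\gamma_0)$. The parameter of interest is $\beta\in\mathbb R^p$. The external study reports the root $\theta_*$ of an estimating equation with estimating function $Q(Y,X^*;\theta)$, where $X^*$ is a function of $X$. Put
$$U(X;\beta,\gamma,\theta)=\int Q(Y,X^*;\theta)f(Y\mid X;\beta,\gamma)\,dY .$$
At the true values, let $\Omega$ be the Fisher information, $G=E\{\partial U/\partial(\beta,\gamma)\}$, $\Sigma=E(UU^{\mathrm T})$ and $\Gamma=\Sigma+G\Omega^{-1}G^{\mathrm T}$. As in HLT, $\Omega$ and $\Gamma$ are invertible. With $P$ the matrix extracting $\beta$ from $(\beta,\gamma)$, define
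$$V=P\Omega^{-1}P^{\mathrm T},\qquad K=P\Omega^{-1}G^{\mathrm T}\Gamma^{-1},\qquad M=K\Gamma K^{\mathrm T}.$$
Their sample versions are $\hat V$ and $\hat M$.

Throughout, $Z$ and $Z^*$ are independent $N(0,I_p)$ vectors, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $[x]_0^1=\min(x_+,1)$. For an even convex loss $\ell$ of at most quadratic growth, write
$$\Phi(C,e)=E\,\ell(e+C^{1/2}Z),\qquad h=\operatorname{tr}\{M\nabla_e^2\Phi(V,0)\},$$
and let $\hat h$ be the value of $h$ at $(\hat V,\hat M)$.

### 2.2 The Shrinkage Target

The target $\hat\beta_{cmle}$ is the constrained MLE of Qin (2000) and Chatterjee et al. (2016), called $\hat\beta_{cmle-el}$ in HLT. It maximizes $\prod_i f(Y_i\mid X_i;\beta,\gamma)p_i$ over $(\beta,\gamma)$ and probability vectors $(p_i)$ with $\sum_i p_iU(X_i;\beta,\gamma,\theta_*)=0$. Put
$$D_n=\sqrt n(\hat\beta_{mle}-\hat\beta_{cmle}),\qquad \hat\beta_{[s]}=(1-s)\hat\beta_{mle}+s\hat\beta_{cmle}.$$

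### 2.3 The Proposed Estimator

Fix $\nu>2$, which will serve as a lower bound on the shrinkage dimension. The construction uses constants $a\ge1$, $\eta\in(0,1/2]$ and $\bar s\in(0,1/(1+a))$ that depend on $\nu$ alone. For $0<t\le\bar s$, let
$$b_t=\{(1-t)^2-a^2t^2\}^{1/2},\qquad \tilde D=D_n+(a^2-1)^{1/2}\hat M^{1/2}Z^*,$$
where $Z^*$ is independent of the data. Define
$$\hat g_t=\frac{\nu}{\hat h}\Big[\Phi(\hat V,0)-\Phi\{\hat V-(1-b_t^2)\hat M,\ t\tilde D\}\Big],\qquad \hat B_t=\nu(1-b_t)-\hat g_t. \tag{2.1}$$
The map $(b,e)\mapsto\Phi\{\hat V-(1-b^2)\hat M,e\}$ is convex with gradient $(\hat h,0)$ at $(1,0)$, so $\hat B_t\ge0$.

In the Gaussian limit, $\hat g_t$ is unbiased for the rescaled gain of $\hat\beta_{[t]}$ over the MLE. Removing bias by reducing the smoothing variance goes back to Kolmogorov (1950). Adding noise and later averaging it out is also familiar in risk estimation (e.g., Mukherjee, Brown and Rusmevichientong, 2015).

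Let $t_j=\bar s(1-\eta)^j$ for $j\ge0$. We attach to $t_j$ a score $\varphi_j\in[0,1]$, where $\varphi_j=1$ forbids weights above $t_j$. Set $\varphi_0=1$. For $j\ge1$ we use one of two rules, separated by a universal constant $\nu_0>13^3$.

*Rule I* ($2<\nu\le\nu_0$). Take $a=1/\eta$, with $\eta$ and then $\bar s$ small as in Section S3, and
$$\varphi_j=\left[\frac{\{\hat B_{t_{j-1}}/(\eta t_{j-1})\}^{1/2}-\eta}{1-\eta}\right]_0^1 .$$

*Rule II* ($\nu>\nu_0$). Take $a=1$, $\eta=\nu^{-1/3}$, $\bar s=(1-\eta)/2$, and
$$\varphi_j=\big[5-\nu^{-2/3}\hat q_j\big]_0^1,\qquad \hat q_j=\max_{k:\ t_j<t_k\le2t_j}\frac{(\hat g_{t_k})_+-(\hat g_{t_j})_+}{t_j}.$$
Rule II stops when larger weights promise little further gain, in the spirit of Lepski (1990).

The proposed estimator is
$$\hat\beta_\nu=\hat\beta_{[\hat s]},\qquad \hat s=E_{Z^*}(S),\qquad S=\inf_{j\ge0}\ t_j/\varphi_j^2, \tag{2.2}$$
where $t/0=\infty$. We set $\hat s=0$ if $\hat V$ is singular or $\hat h=0$.

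## 3. Reduction of Asymptotic Risk

### 3.1 Asymptotic Risk and Framework

The asymptotic risk is
$$R(\hat\beta)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}E\min\big[\ell\{\sqrt n(\hat\beta-\beta_0)\},\zeta\big].$$
For $\ell(e)=e^{\mathrm T}V^{-1}e$ this is the risk used by HLT. The regression model enters our results only through the following condition.

**Condition 1.** We have $V\succ0$, $0\preceq\hat M\preceq\hat V$, and $(\hat V,\hat M)\to(V,M)$ in probability. For some $\mu\in\mathbb R^p$, and $\xi\sim N(0,V-M)$ independent of $Z$,
$$\big(\sqrt n(\hat\beta_{mle}-\beta_0),\ D_n\big)\xrightarrow{d}(\xi+M^{1/2}Z,\ D),\qquad D=M^{1/2}(\mu+Z).$$

This restates the limit underlying Theorem 1 of HLT. Under their local heterogeneity $E(U)=n^{-1/2}\delta$ and regularity conditions, the pair converges to
$$\big(P\Omega^{-1}\Delta_S,\ K(G\Omega^{-1}\Delta_S+\Delta_U+\delta)\big),$$
with independent $\Delta_S\sim N(0,\Omega)$ and $\Delta_U\sim N(0,\Sigma)$. The variance of the second component and its covariance with the first both equal $M$, and $K\delta$ lies in the range of $M$. Hence Condition 1 holds with $M^{1/2}\mu=K\delta$.

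For $b>0$, put $\Psi(b,y)=\Phi\{V-(1-b^2)M,\ M^{1/2}y\}$. We define the *curvature constant* and the *shrinkage dimension* by
$$\kappa=\sup_{0<b\le1}\ \sup_y\ b\,\|\nabla_y^2\Psi(b,y)\|,\qquad d=h/\kappa. \tag{3.3}$$

**Condition 2.** The loss $\ell:\mathbb R^p\to[0,\infty)$ is convex and even, $\ell(e)=O(1+|e|^2)$, and $0<\kappa<\infty$.

If $\ell$ has a Lipschitz gradient, then $\kappa<\infty$. If instead the maps $y\mapsto\ell(e+M^{1/2}y)$ are $\sigma$-Lipschitz, one Gaussian integration by parts gives $\kappa\le\kappa_0\sigma$, where $\kappa_0=(2/\pi)^{1/2}$. So $\kappa$ is finite for all norms, Huber losses and quadratic losses, and for their sums.

### 3.2 Asymptotic Risk Comparison

All proofs are in the Supplementary Materials.

**Theorem 1.** *For each $\nu>2$ there is $r_\nu\in(0,1)$, depending on $\nu$ alone and equal to $13\nu^{-1/3}$ for $\nu>\nu_0$, with the following property. Under Conditions 1 and 2, if $d\ge\nu$, then for every $\mu$,*
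$$R(\hat\beta_\nu)\le\min_{0\le s\le1/2}\big\{R(\hat\beta_{[s]})+r_\nu hs\big\}<R(\hat\beta_{mle}). \tag{3.4}$$
*Consequently,*
$$R(\hat\beta_{mle})-R(\hat\beta_\nu)\ge\frac12\max_{0\le s\le1}\big\{R(\hat\beta_{mle})-R(\hat\beta_{[s]})-r_\nu hs\big\}. \tag{3.5}$$

The slope of $R(\hat\beta_{[s]})$ at $s=0$ is $-h$. Thus the price of estimating the weight is a fraction $r_\nu$ of the first-order gain $hs$. Because this price is proportional to $s$, dominance survives however large the heterogeneity is.

For $\ell(e)=e^{\mathrm T}V^{-1}e$ we have $h=2\operatorname{tr}(J)$ and $\kappa=2\|J\|$, where $J=V^{-1/2}MV^{-1/2}$ is the matrix $J_2$ of HLT. So (3.3) is their $d$. Moreover,
$$R(\hat\beta_{[s]})=R(\hat\beta_{mle})-hs+s^2E(D^{\mathrm T}V^{-1}D),$$
and their optimized bound is the minimum in (3.4), taken over $0\le s\le1$ with $2/d$ in place of $r_\nu$. Theorem 1 carries this form of bound, with the same threshold, to all losses satisfying Condition 2.

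The threshold cannot be lowered. For $V=M=I_2$ and squared error we have $d=2$, and the MLE is admissible in the limit problem (Stein, 1956).

The constant $1/2$ cannot be raised either. When $V=M=I_p$, a weight in the limit problem is a measurable function $\hat s(D)\in[0,1]$ of $D=\mu+Z$, with risk $E\ell\{Z-\hat s(D)D\}$. Its *gain* is $E\ell(Z)$ minus this risk. Call it *safe* if its gain is nonnegative for all $\mu$.

**Theorem 2.** *Let $c>1/2$. There is a sequence of limit problems with $V=M=I_p$, losses satisfying Condition 2, and $d\to\infty$, together with points $\mu$, such that:*

*(i) each fixed weight $s\in[0,1]$ has gain at least $\{1-o(1)\}hs$ at $\mu$, uniformly in $s$;*

*(ii) eventually, every safe weight has gain at most $ch$ at $\mu$.*

Hence, if $r_\nu\to0$ is required, no scalar weight can satisfy (3.4) over a longer range of $s$, or (3.5) with a larger factor, for all losses in Condition 2.

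### 3.3 Particular Loss Functions

Consider first $\ell(e)=\max_i|e_i|$ with $V=M=I_p$. At $\mu=(\sqrt p,0,\ldots,0)$, the James–Stein weight $\min\{1,(p-2)/|D|^2\}$ tends to $1/2$ in probability as $p\to\infty$. Its risk is therefore at least $\{1/2-o(1)\}\sqrt p$, while that of the MLE is at most $\{2\log(2p)\}^{1/2}$. In contrast, $d\ge E\max_i|Z_i|/\kappa_0\to\infty$, so Theorem 1 applies for large $p$. With $\nu=d$, it gives dominance at every $\mu$ and a risk ratio of at most $1/2+o(1)$ at $\mu=0$.

Next let $\ell(e)=\int|x^{\mathrm T}e|\,F(dx)$, for a known finite measure $F$ on $\mathbb R^p\setminus\{0\}$ with a finite first moment. This covers the sum of absolute errors and the mean absolute error of the linear predictor. Put $W=\int xx^{\mathrm T}(x^{\mathrm T}Vx)^{-1/2}F(dx)$.

**Corollary 1.** *For this loss, assume Condition 1 and $WM\ne0$.*

*(i) We have $d=\operatorname{tr}(WM)/\lambda_{\max}(WM)$. If $2<\nu\le d$, then for every $\mu$,*
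$$R(\hat\beta_\nu)\le R(\hat\beta_{mle})-\frac{(1-r_\nu)^2\{\operatorname{tr}(WM)\}^2}{(8\pi)^{1/2}E(D^{\mathrm T}WD)} .$$

*(ii) Suppose that $W\succ0$ and that $\hat M$ has the rank of $M$ with probability tending to one. Then there is a randomized target for which Condition 1 holds and $d=\operatorname{rank}(M)$. So $\operatorname{rank}(M)\ge3$ suffices for dominance.*

Part (ii) parallels the use of matrix weights under quadratic loss by Berger (1976).

## 4. Discussion

Theorem 1 applies to any pair of estimators satisfying Condition 1. Its proof does not use differentiability of the estimating function. It does not cover asymmetric losses, losses growing faster than quadratically, or the sample-average target of HLT, which in general violates Condition 1.

Our results are theoretical. We have not computed $\nu_0$ or the cap $\bar s$ of Rule I, and the values that the proofs would give are very conservative. We also do not know whether the exponent $1/3$ in $r_\nu$ is optimal. Sharper constants would be needed before recommending (2.2) for routine use.

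## Supplementary Materials

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. We use two standard facts (Boucheron, Lugosi and Massart, 2013). If $H$ is $\sigma$-Lipschitz, then $\operatorname{var}H(Z)\le\sigma^2$, and
$$\Pr\{|H(Z)-m|\ge z\}\le2\exp\{-z^2/(2\sigma^2)\}$$
when $m$ is the mean or a median of $H(Z)$.

### S1. Reduction to a Gaussian Problem

The function $\Phi$ is smooth where its first argument is positive definite. Hence $\hat g_t=\nu t+O(t^2)$ and $\hat B_t=O(t^2)$ as $t\to0$, uniformly on compact sets of $(\tilde D,\hat V,\hat M)$ with $\hat V\succ0$ and $\hat h>0$. On such a set, $\varphi_j=0$ for all large $j$. For Rule II this holds because $\liminf_j\hat q_j\ge(1-2\eta)\nu>5\nu^{2/3}$.

So the infimum in (2.2) is attained, and $S$ is positive and continuous. By dominated convergence, $\hat s$ is continuous in $(D_n,\hat V,\hat M)$. Condition 1 now gives
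$$\sqrt n(\hat\beta_\nu-\beta_0)\xrightarrow{d}\xi+M^{1/2}\{(1-\hat s)Z-\hat s\mu\},$$
where from here on all weights are evaluated at $(D,V,M)$.

Put $\mathcal L(y)=E\ell(\xi+M^{1/2}y)$ and $L_s=\mathcal L\{(1-s)Z-s\mu\}$, which is convex in $s$. Weak convergence, monotone convergence in $\zeta$, and Jensen's inequality over $Z^*$ yield
$$R(\hat\beta_{[s]})=EL_s,\qquad R(\hat\beta_\nu)=EL_{\hat s}\le EL_S .$$

Multiply $\ell$ by $\nu/h$. This leaves the estimator unchanged and makes $h=\nu$ and $\kappa\le1$. The function $\Psi(b,y)=E\mathcal L(y+bZ)$ is jointly convex and even in $y$. With $\nabla$ acting on $y$, it satisfies $\partial_b\Psi=b\operatorname{tr}\nabla^2\Psi$, and $\operatorname{tr}\nabla^2\Psi(1,0)=\nu$. Therefore
$$g(s)=E(L_0-L_s)=\Psi(1,0)-\Psi(1-s,s\mu)$$
is concave on $[0,1]$ and smooth on $[0,1)$, with $g(0)=0$ and $g'(0)=\nu$. Define
$$B(t,s)=g(s)+g'(s)(t-s)-g(t),\qquad B(t)=B(t,0)=\nu t-g(t).$$
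The ratio $\alpha_t=B(t)/(\nu t)$ is nondecreasing and tends to $0$ as $t\to0$.

It suffices to prove
$$E(L_0-L_S)\ge g(s)-r_\nu\nu s\qquad(0\le s\le1/2). \tag{S.1}$$
The strict inequality in (3.4) then follows from $g'(0)>r_\nu\nu$, and (3.5) follows from $g(s/2)\ge g(s)/2$.

### S2. Three Lemmas

We first adapt the usual co-coercivity argument for smooth convex functions. For $0<b\le1$ and $b'>0$, let $\mathcal D\ge0$ be the amount by which $\Psi(b,y)$ exceeds the tangent plane of $\Psi$ at $(b',y')$. As a function of $y$, $\mathcal D$ has the $(1/b)$-Lipschitz gradient $v=\nabla\Psi(b,y)-\nabla\Psi(b',y')$. Its value at $y-bv$ is thus at most $\mathcal D-b|v|^2/2$, and is nonnegative. Hence
$$|\nabla\Psi(b,y)-\nabla\Psi(b',y')|^2\le2\mathcal D/b. \tag{S.2}$$

In the limit, $\tilde D=M^{1/2}T$ with $T=\mu+a\tilde Z$. Here $\tilde Z=\{Z+(a^2-1)^{1/2}Z^*\}/a$ is standard normal and has correlation $1/a$ with $Z$. Put $b_*=b_{\bar s}$, so that $b_*\le b_t\le1$.

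**Lemma 1.** *Let $0<t\le\bar s$ and $m_t=\{B(t)+\nu(1-t-b_t)\}^{1/2}$. Then $B(t)\le m_t^2\le B(t)+2a^2\nu t^2$. The variable $\hat B_t^{1/2}$ is a $t(2b_*)^{-1/2}$-Lipschitz function of $T$, and for $z>0$,*
$$\Pr\big(|\hat B_t^{1/2}-m_t|\ge z\big)\le4\exp\{-b_*z^2/(2a^2t^2)\}.$$

*Proof.* The bounds on $m_t$ follow from $1-t-b_t=a^2t^2/(1-t+b_t)$.

The quantity $\hat B_t=\Psi(b_t,tT)-\Psi(1,0)+\nu(1-b_t)$ is $\mathcal D$ for the tangent plane at $(1,0)$. By (S.2), $|\nabla_T\hat B_t|^2\le2t^2\hat B_t/b_*$, which gives the Lipschitz claim.

Since $b_t^2+a^2t^2=(1-t)^2$, we have $E\Psi(b_t,tT)=\Psi(1-t,t\mu)$, and so $E\hat B_t=m_t^2$. With $\sigma=at(2b_*)^{-1/2}$, the variance bound gives $|E\hat B_t^{1/2}-m_t|\le\sigma$. Now apply Gaussian concentration and $(z-\sigma)_+^2\ge z^2/2-\sigma^2$. ∎

Let $\omega_a=[2/\{1+(1-a^{-2})^{1/2}\}]^{1/2}$. Thus $\omega_1=\sqrt2$, and $\omega_a\to1$ as $a\to\infty$.

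**Lemma 2.** *For $0\le s<t\le1/2$ and any $a\ge1$,*
$$\operatorname{sd}\{E(L_t-L_s\mid\tilde Z)\}\le\frac{\omega_a}{a}\Big[\{2B(t,s)\}^{1/2}+(t-s)\{\nu^{1/2}+2B(s)^{1/2}\}\Big]. \tag{S.3}$$
*In particular, $\|L_t-L_0\|_2\le3\nu t^{1/2}(1+\alpha_t)$.*

*Proof.* For $0<\rho<1$, put $c=(1-\rho^2)^{1/2}$ and $\mathcal P_\rho H(z)=EH(\rho z+cZ)$. Regarding $L_s$ as a function of $Z$,
$$\mathcal P_\rho L_s(z)=\Psi\{(1-s)c,\ (1-s)\rho z-s\mu\}.$$
Let $A_s$ be $\nabla\Psi$ at this point with $z=Z$. The point is affine in $s$, and the mean of $\mathcal P_\rho L_s(Z)$ is $EL_s$. So the mean of $\mathcal D$, at the point for $t$ and the tangent plane for $s$, is $B(t,s)$. By (S.2),
$$\|A_t-A_s\|_2^2\le\frac{2B(t,s)}{(1-t)c}.$$

Apply (S.2) to $(c,y)$ and $(c,0)$ in both orders and add. This gives $|\nabla\Psi(c,y)|^2\le y^{\mathrm T}\nabla\Psi(c,y)/c$. Gaussian integration by parts then yields
$$\|A_0\|_2^2\le\rho^2E\operatorname{tr}\nabla^2\Psi(c,\rho Z)/c\le\nu/c .$$
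Hence $\|A_s\|_2\le c^{-1/2}\{\nu^{1/2}+2B(s)^{1/2}\}$.

Let $H=L_t-L_s$, and let $k$ be the quantity in square brackets in (S.3). Since
$$\nabla\mathcal P_\rho H=\rho\{(1-t)(A_t-A_s)-(t-s)A_s\},$$
we obtain $\|\nabla\mathcal P_\rho H\|_2\le\rho c^{-1/2}k$. The operator $\mathcal P_\rho$ multiplies the Hermite component $H_i$ of degree $i$ by $\rho^i$, and $\|\nabla H_i\|_2^2=i\|H_i\|_2^2$. Therefore
$$\operatorname{var}(\mathcal P_{1/a}H)=\int_0^{1/a}\frac2\rho\|\nabla\mathcal P_\rho H\|_2^2\,d\rho\le k^2\int_0^{1/a}\frac{2\rho\,d\rho}{(1-\rho^2)^{1/2}}=\frac{k^2\omega_a^2}{a^2}.$$
This proves (S.3), because $E(H\mid\tilde Z)=\mathcal P_{1/a}H(\tilde Z)$.

Taking $a=1$ and $s=0$ gives $\|L_t-L_0\|_2\le\nu t+B(t)+2B(t)^{1/2}+(2\nu)^{1/2}t$, which implies the last claim. ∎

The next lemma takes the place of Stein's unbiased risk formula.

**Lemma 3.** *Suppose that $a^2\bar s\le b_*\nu$ and that, for each $j\ge1$:*

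*(a) $\varphi_j$ is a $\Lambda t_j^{1/2}$-Lipschitz function of $T$;*

*(b) $\varphi_j<1$ implies $\hat B_{t_k}\le2\nu t_k$ for some $t_k\in(t_j,2t_j]$.*

*Let $s_0$ be a median of $S$. For $0<\epsilon\le1/2$,*
$$\Pr(|S/s_0-1|>\epsilon)\le2\exp\{-\epsilon^2/(18a^2\Lambda^2s_0)\}. \tag{S.4}$$
*Further, let $0\le s_-<s_+\le1/2$ be constants with $g(s_+)\ge0$, and put $u=[(S-s_-)/(s_+-s_-)]_0^1$. For a universal constant $C$,*
$$\begin{aligned}E(L_0-L_S)\ge{}&(1-Eu)g(s_-)+(Eu)g(s_+)\\&-2\omega_a\Lambda s_+^{3/2}\left[\frac{\{2B(s_+,s_-)\}^{1/2}}{s_+-s_-}+3\nu^{1/2}\right]\\&-C\nu\eta^{-2}\Pr(S\notin[s_-,s_+])^{1/4}.\end{aligned} \tag{S.5}$$

*Proof.* By (a), $S^{-1/2}=\sup_j\varphi_jt_j^{-1/2}$ is $a\Lambda$-Lipschitz in $\tilde Z$. The event in (S.4) implies $|S^{-1/2}-s_0^{-1/2}|>\epsilon s_0^{-1/2}/3$, so (S.4) follows from concentration.

Let $\mathcal E=\{S\notin[s_-,s_+]\}$. By convexity,
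$$\begin{aligned}L_S-L_0\le{}&(1-u)(L_{s_-}-L_0)+u(L_{s_+}-L_0)\\&+1_{\mathcal E}\{(L_S-L_0)_++|L_{s_-}-L_0|+|L_{s_+}-L_0|\}.\end{aligned}$$
The first line on the right has mean
$$-(1-Eu)g(s_-)-(Eu)g(s_+)+\operatorname{cov}(u,L_{s_+}-L_{s_-}).$$
As a function of $S^{-1/2}$, $u$ has Lipschitz constant $2s_+^{3/2}/(s_+-s_-)$. Hence $u$ is a function of $\tilde Z$ with $\operatorname{sd}(u)\le2a\Lambda s_+^{3/2}/(s_+-s_-)$. Also, $g(s_+)\ge0$ implies $B(s_\pm)\le\nu s_\pm\le\nu/2$. The Cauchy–Schwarz inequality and (S.3) now give the second line of (S.5).

By Lemma 2, the two absolute values contribute at most $12\nu\Pr(\mathcal E)^{1/2}$. For the remaining term, note that $t_j<S\le t_{j-1}$ implies both $\varphi_j<1$ and $(L_S-L_0)_+\le|L_{t_{j-1}}-L_0|$. Hölder's inequality and Lemma 2 give
$$E\{1_{\mathcal E}(L_S-L_0)_+\}\le3\nu\Pr(\mathcal E)^{1/4}\sum_{j\ge1}t_{j-1}^{1/2}(1+\alpha_{t_{j-1}})\Pr(\varphi_j<1)^{1/4}.$$

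Suppose that $\alpha=\alpha_{t_{j-1}}\ge8$. There are at most $1/\eta$ points $t_k\in(t_j,2t_j]$, and each has $m_{t_k}^2\ge\alpha\nu t_k$. So $\hat B_{t_k}\le2\nu t_k$ requires a deviation of at least $(\alpha\nu t_k)^{1/2}/2$ in Lemma 1. By (b) and $a^2\bar s\le b_*\nu$, we get $\Pr(\varphi_j<1)\le4\eta^{-1}e^{-\alpha/8}$.

Thus $(1+\alpha)\Pr(\varphi_j<1)^{1/4}\le C\eta^{-1/4}$, and this is trivially true for $\alpha<8$ as well. Since $\sum_jt_{j-1}^{1/2}\le2/\eta$, (S.5) follows. ∎

### S3. Proof of Theorem 1 for Rule I

With $a=1/\eta$, fix $\eta\le1/2$ so small that
$$c_1=\frac{1-\eta}{1+\eta}\{\nu-\eta(1+\eta)^2\}-\frac{2\omega_a(1+\eta)}{(1-\eta)^{3/2}}>0 .$$
This is possible because $c_1\to\nu-2$ as $\eta\to0$. In this section $c>0$ depends only on $(\nu,\eta)$. The terms $o(1)$ refer to $\bar s\to0$ and are uniform in $(p,\ell,V,M,\mu)$.

We have $b_*\to1$, so $a^2\bar s\le b_*\nu$ for small $\bar s$. By Lemma 1, condition (a) of Lemma 3 holds with $\Lambda=(1-\eta)^{-3/2}(2b_*\eta)^{-1/2}$. Condition (b) holds with $k=j-1$.

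*Step 1: the gain is at least a multiple of $s_0$.* Let
$$t^*=\max\{t\le\bar s:B(t)\le\eta(1+\eta)^2t\}>0 .$$
If $t^*<\bar s$, choose $j$ with $t_j\le t^*<t_{j-1}$. The event $S>t^*$ forces $\varphi_j<1$, that is, $\hat B_{t_{j-1}}<\eta t_{j-1}$. But $m_{t_{j-1}}^2>\eta(1+\eta)^2t_{j-1}$, so Lemma 1 gives
$$\Pr(S>t^*)\le4e^{-c/t^*}.$$
This also holds when $t^*=\bar s$, because $S\le\bar s$. For small $\bar s$ it implies $s_0\le t^*$.

Take $s_-=0$ and $s_+=\min\{t^*,(1+\eta)s_0\}\ge s_0$. By the last bound and (S.4),
$$\Pr(S>s_+)\le4e^{-c/s_+},\qquad Eu\ge\frac{1-\eta}{1+\eta}-o(1).$$
Substituting these and $B(s_+)\le\eta(1+\eta)^2s_+$ into (S.5) gives, for small $\bar s$,
$$E(L_0-L_S)\ge\{c_1-o(1)\}s_+\ge c_1s_0/2 .$$

*Step 2: the median is not too small.* Let $0<s\le1/2$ satisfy $B(s)\le\eta^3s/4$, and put $t=2\bar ss\le\min(s,\bar s)$. For small $\bar s$, every $t_{j-1}\le t$ has $m_{t_{j-1}}^2\le\eta^3t_{j-1}/2$, whereas $\varphi_j>0$ requires $\hat B_{t_{j-1}}>\eta^3t_{j-1}$.

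By Lemma 1, all these $\varphi_j$ vanish except on an event of probability at most $\sum_j4e^{-c/t_{j-1}}=o(1)$. When they vanish, $S\ge(1-\eta)t$. Hence $s_0\ge\bar ss$, and Step 1 gives $E(L_0-L_S)\ge c_1\bar ss/2$.

Fix $\bar s$ small enough for both steps, and let $c_2=\min(\eta^3/4,\ c_1\bar s/2)$. We have shown that $E(L_0-L_S)\ge c_2s-B(s)$ when $B(s)\le\eta^3s/4$. For all other $s$ the right side is negative, so the inequality follows from Step 1. This is (S.1) with $r_\nu=1-c_2/\nu$. ∎

### S4. Proof of Theorem 1 for Rule II

Put $\lambda=\eta\nu=\nu^{2/3}$. Here $b_*=\nu^{-1/6}$, so $a^2\bar s\le b_*\nu$. All constants in this section are universal, and $\nu_0$ is taken large enough for each step.

*Step 1: a good event.* The map $z\mapsto\{\nu(1-b_t)-z^2\}_+$ is $2(2\nu t)^{1/2}$-Lipschitz, since $1-b_t\le2t$. It sends $\hat B_t^{1/2}$ to $(\hat g_t)_+$ and $m_t$ to $g(t)_+$. By Lemma 1, $(\hat g_t)_+$ is $2\nu^{7/12}t^{3/2}$-Lipschitz in $T$, and
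$$\Pr\{|(\hat g_t)_+-g(t)_+|>\lambda t/3\}\le4\exp\{-\nu^{1/6}/(144t)\}. \tag{S.6}$$
So (a) holds with $\Lambda=8\nu^{-1/12}$. Condition (b) holds because $\varphi_j<1$ forces $\hat g_{t_k}>0$ for some $t_k\in(t_j,2t_j]$.

Let $\mathcal G$ be the event that $s_0/2\le S\le3s_0/2$ and that $|(\hat g_{t_k})_+-g(t_k)_+|\le\lambda t_k/3$ for all $t_k\le3s_0$. Summing (S.6) over the grid and using (S.4),
$$\Pr(\mathcal G^c)\le C\eta^{-1}\exp(-c\nu^{1/6}/s_0)<1. \tag{S.7}$$
Define $q_j$ like $\hat q_j$, with $g$ in place of $\hat g$. On $\mathcal G$ we have $|\hat q_j-q_j|\le\lambda$ whenever $j\ge1$ and $t_j\le S$.

*Step 2: every value $v$ that $S$ takes on $\mathcal G$ satisfies*
$$g'(v)\ge\lambda,\qquad g(v)\ge g(s)-8\lambda s\quad(0\le s\le1/2). \tag{S.8}$$
Choose $j$ with $t_j<v\le t_{j-1}$. Then $\varphi_j<1$, so $\hat q_j>4\lambda$ and $q_j>3\lambda$. Hence $g(t_k)-g(t_j)>3\lambda t_j$ for some $t_k\in[v,2t_j]$. Since $g'\le\nu$, we also have $g(v)-g(t_j)\le\nu\eta t_{j-1}\le2\lambda t_j$. Thus $g(t_k)-g(v)>\lambda t_j\ge\lambda(t_k-v)$, and concavity gives $g'(v)\ge\lambda$. In particular, $g$ is increasing on $[0,v]$.

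Next let $i$ attain the infimum in (2.2), so that $t_i\le v$ and $\varphi_i>0$. If $i\ge1$, then $\hat q_i<5\lambda$ and $q_i<6\lambda$. Since $g(t_i)>0$,
$$g(t_k)\le g(t_i)+6\lambda t_i\qquad\text{for all }t_k\in[t_i,2t_i],$$
and this is trivial if $i=0$. Each $s\in[t_i,\min(2t_i,1/2)]$ exceeds one of these grid points by at most $\eta s$. So $g(s)\le g(t_i)+8\lambda t_i$ on that interval. For $s>2t_i$, concavity then gives $g(s)\le g(t_i)+8\lambda(s-t_i)$. For $s<t_i$ we have $g(s)\le g(t_i)$. As $g(t_i)\le g(v)$, (S.8) follows.

*Step 3: conclusion.* Let $v_-$ and $s_+$ be the infimum and supremum of $S$ on $\mathcal G$. These are constants, and both satisfy (S.8) by continuity. Put $s_-=(1-\eta)v_-$. Then
$$s_0/4\le s_-<s_+\le3s_0/2,\qquad s_+-s_-\ge\eta s_+ .$$
Because $g$ increases on $[0,s_+]$, we have $g(s_+)\ge g(s_-)\ge0$ and $B(s_+,s_-)\le\nu(s_+-s_-)$. By (S.5) and (S.7),
$$E(L_0-L_S)\ge g(s_-)-C\nu^{7/12}s_0-C\nu^2\exp(-c\nu^{1/6}/s_0)\ge g(s_-)-\lambda s_-/2 .$$
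The last step holds for large $\nu$, uniformly in $0<s_0\le1/2$.

If $s\le s_-/2$, the bound $g'\ge\lambda$ on $[0,s_-]$ gives $g(s_-)-\lambda s_-/2\ge g(s_-/2)\ge g(s)$. If $s>s_-/2$, then $v_-<4s$, and (S.8) gives
$$g(s_-)-\lambda s_-/2\ge g(v_-)-\lambda v_--\lambda s\ge g(s)-13\lambda s .$$
This is (S.1) with $r_\nu=13\nu^{-1/3}$. ∎

### S5. Proof of Theorem 2

Choose $\epsilon\in(0,1/2)$ with $c_\epsilon=(1+\epsilon)/(2-\epsilon)<c$. Let $k\to\infty$, and put $u=(2\log k)^{1/2}$, $m=\lceil u^{1/2}\rceil$ and $p=k+m$. Take
$$\ell(e)=\Big\{\max_{i\le k}|e_i|-(1+\epsilon)u\Big\}_++\sum_{i>k}|e_i| .$$
The Hessian of $\Psi$ is block diagonal. The first block has norm at most $\kappa_0/b$, because the first summand is 1-Lipschitz. The second block is diagonal with entries at most $\kappa_0/b$, with equality at $y=0$. So $\kappa=\kappa_0$.

By a union bound, the first summand contributes $o(1)$ to both $E\ell(Z)$ and $h=E\{Z^{\mathrm T}\nabla\ell(Z)\}$. Both therefore equal $\kappa_0m+o(1)$, and $d\to\infty$.

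Let $\mu_i=u$ for $i\le k$ and $\mu_i=0$ otherwise. For $i\le k$ we have $|(1-s)Z_i-su|\le\max(|Z_i|,u)$, so a fixed weight $s$ does not increase the first summand. It reduces the mean of the second by $s\kappa_0m$. This proves (i).

For (ii) we use the sparse mixture argument familiar from signal detection (Ingster, 1997). For $j\le k$, obtain $\mu^{(j)}$ from $\mu$ by adding $v=(1-\epsilon)u$ to coordinate $j$. At $\mu^{(j)}$, the loss of a weight $\hat s$ is at least $(2-\epsilon)u\hat s-|Z_j|-(1+\epsilon)u$. Since $m=o(u)$, safety forces
$$E_{\mu^{(j)}}\hat s\le c_\epsilon+o(1),$$
uniformly in $j$ and $\hat s$.

The uniform mixture of these $k$ distributions has likelihood ratio $\mathcal R=k^{-1}\sum_{j\le k}\exp(vZ_j-v^2/2)$ with respect to the distribution at $\mu$. The inequality of von Bahr and Esseen (1965) states that $E|\sum Y_j|^r\le2\sum E|Y_j|^r$ for independent centered $Y_j$ and $1\le r\le2$. It gives
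$$E|\mathcal R-1|^{1+\epsilon}\le Ck^{-\epsilon}e^{\epsilon(1+\epsilon)v^2/2}=Ck^{-\epsilon\{1-(1+\epsilon)(1-\epsilon)^2\}}\to0 .$$
Hence $E_\mu\hat s\le c_\epsilon+o(1)$. The gain at $\mu$ is therefore at most
$$o(1)+E_\mu\Big(\hat s\sum_{i>k}|Z_i|\Big)\le o(1)+\kappa_0mE_\mu\hat s+m^{1/2}\le\{c_\epsilon+o(1)\}h .$$
This proves (ii). ∎

### S6. Proof of Corollary 1

(i) The second derivative of $m\mapsto E|N(m,v)|$ is at most $\kappa_0v^{-1/2}$, with equality at $m=0$. Since $V-(1-b^2)M\succeq b^2V$,
$$\nabla^2\Psi(b,y)\preceq\kappa_0b^{-1}M^{1/2}WM^{1/2},$$
with equality at $(1,0)$. So $h=\kappa_0\operatorname{tr}(WM)$ and $\kappa=\kappa_0\lambda_{\max}(WM)$.

Concavity of the square root gives $\Psi(1-s,0)\le\Psi(1,0)-(s-s^2/2)h$. Taylor's theorem in $y$ then gives, for $s\le1/2$,
$$R(\hat\beta_{[s]})\le R(\hat\beta_{mle})-hs+\kappa_0s^2E(D^{\mathrm T}WD).$$
Apply (3.4) with $s=(1-r_\nu)\operatorname{tr}(WM)/\{2E(D^{\mathrm T}WD)\}\le1/2$.

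(ii) Let $\Pi$ be the orthogonal projection onto the range of $W^{1/2}MW^{1/2}$, and let $w$ be the smallest positive eigenvalue of that matrix. Then $M_1=wW^{-1/2}\Pi W^{-1/2}$ has the same range as $M$ and satisfies $M_1\preceq M$. By the rank assumption, the plug-in estimator $\hat M_1$ and the Moore–Penrose inverse $\hat M^+$ are consistent.

With a further independent standard normal vector $Z^{**}$, put
$$D_n'=\hat M_1\hat M^+D_n+(\hat M_1-\hat M_1\hat M^+\hat M_1)^{1/2}Z^{**}.$$
The limit of $D_n'$ is jointly normal with that of the scaled MLE error. Its variance and their covariance both equal $M_1$, and its mean lies in the range of $M_1$. So Condition 1 holds for the target $\hat\beta_{mle}-n^{-1/2}D_n'$, with $M_1$ in place of $M$. By (i), its shrinkage dimension is $\operatorname{tr}(\Pi)=\operatorname{rank}(M)$. ∎

## References

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Annals of Statistics 4*, 223–226.

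Berger, J. O. (1978). Minimax estimation of a multivariate normal mean under polynomial loss. *Journal of Multivariate Analysis 8*, 173–180.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brandwein, A. C. and W. E. Strawderman (1991). Generalizations of James–Stein estimators under spherical symmetry. *Annals of Statistics 19*, 1639–1650.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Annals of Mathematical Statistics 37*, 1087–1136.

Chatterjee, N., Y.-H. Chen, P. Maas, and R. J. Carroll (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association 111*, 107–117.

DasGupta, A. and B. K. Sinha (1999). A new general interpretation of the Stein estimate and how it adapts: applications. *Journal of Statistical Planning and Inference 75*, 247–268.

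Dempsey, W. and J. M. G. Taylor (2025). Improving prediction in M-estimation by integrating external information from heterogeneous populations. arXiv:2509.04609.

Han, P., H. Li, and J. M. G. Taylor (in press). Integrating external summary information via James-Stein shrinkage. *Statistica Sinica*, doi:10.5705/ss.202025.0225.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *Journal of Econometrics 190*, 115–132.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

James, W. and C. Stein (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, Volume 1, pp. 361–379.

Jing, W., X. Chen, Y. Duan, K. Wang, and Y. Zhang (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Kolmogorov, A. N. (1950). Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 14*, 303–326.

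Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications 35*, 454–466.

Mukherjee, G., L. D. Brown, and P. Rusmevichientong (2015). Efficient empirical Bayes prediction under check loss using asymptotic risk estimates. arXiv:1511.00028.

Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika 87*, 484–490.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium*, Volume 1, pp. 197–206.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics 36*, 299–303.

Wang, R. and X. Lin (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
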